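# Box-constrained vector optimization: short interior trajectories to the whole Pareto front of a convex problem

Claude

*Autonomous unpublished manuscript*

**Summary.** Miglierina, Molho and Recchioni proposed an interior descent flow for box-constrained multiobjective problems and observed numerically that it is efficient and finds the whole Pareto front. We prove versions of both observations under convexity assumptions, allowing the objectives to enter the flow at different times. For pseudoconvex objectives, every Pareto optimal value is approached arbitrarily well from one fixed starting point, for suitable entry times. For convex objectives with values in $[0,1]$, every trajectory issued from the centre of the $n$-cube is weakly Pareto optimal up to $\varepsilon$ after a length $O(\sqrt n\log(1/\varepsilon))$ in the metric of the flow, whatever the number and conditioning of the objectives. If they are also affine, the plain Euler scheme with short steps needs $O(n\log^2(1/\varepsilon))$ steps, plus one per entry time. The results hold on every convex body with a $\nu$-self-concordant barrier, with $\nu$ in place of $n$. In that generality no step size rule improves the number of Euler steps by more than logarithmic factors.

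**Keywords:** Multi-objective optimization, affine scaling, self-concordant barriers, dynamical systems, iteration complexity.

## 1 Introduction

Inequalities between vectors are meant componentwise, $e=(1,\ldots,1)^T$, and logarithms are natural. Let $B\subset\mathbf R^n$ be a compact convex set with nonempty interior. The main example is a box, which we rescale to $[0,1]^n$. Given a map $F=(F_1,\ldots,F_s)^T$ of class $C^1$ near $B$, we study the problem

$$\min_{x\in B}F(x).\tag{1}$$

**Definition 1.** *A point $x^*\in B$ is Pareto optimal if no $x\in B$ has $F(x)\le F(x^*)$ and $F(x)\ne F(x^*)$. It is weakly Pareto optimal if no $x\in B$ has $F(x)<F(x^*)$.*

**Definition 2.** *The gap of $x\in B$ for a nonempty set $I\subseteq\{1,\ldots,s\}$ is*

$$\gamma_I(x)=\max_{y\in B}\ \min_{i\in I}\ \bigl(F_i(x)-F_i(y)\bigr).\tag{2}$$

We write $\gamma$ when $I$ contains all indices. This is the merit function of [20]. We have $0\le\gamma\le\gamma_I$, and $\gamma$ vanishes exactly at the weakly Pareto optimal points. We use one of two assumptions.

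**(P)** Each $F_i$ is pseudoconvex on $B$: $F_i(y)<F_i(x)$ implies $\nabla F_i(x)^T(y-x)<0$.

**(C)** Each $F_i$ is convex on $B$, with values in $[0,1]$.

Assumption (C) implies (P), which also allows nonconvex fronts.

Miglierina, Molho and Recchioni [14] introduced an interior flow driven by the shortest convex combination of suitably scaled gradients. They showed that its limit points satisfy a scaled first order condition, which every vertex of the box also satisfies. Their experiments suggest much more: that the method is efficient, and that it recovers the entire front although no weights are chosen in advance.

To obtain such statements we add one ingredient: objective $i$ joins the flow at a time $\tau_i$ and never leaves it. The flow of [14] is the case $\tau=0$. We prove three main results.

- Under (C), all trajectories from a well centred or uniformly random point are short, whatever the entry times (Theorem 1).
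- Under (P), the trajectories from a single point reach the whole front (Theorem 2). An $(s-1)$-parameter family of delays thus replaces the $n$-dimensional set of starting points.
- For affine objectives and such starting points, the Euler scheme with short steps and no centring has a polynomial iteration bound (Theorem 3).

The common descent direction is that of [9], and its Euclidean flow is studied in [2]. For convex objectives, the rates in [10] and in the Bregman setting [5] are polynomial in $1/\varepsilon$. The interior methods of [8] and [11] pass through a scalarization. Directions for subsets of the objectives are used in front descent algorithms [12].

For one linear objective, the trajectory from the centre is the central path [3], whose length is studied in [18]. With nonlinear objectives or moving weights this identification is lost. For $s=1$ the Euler scheme is Dikin's method [7]. Its trajectories can be exponentially long from points near the boundary [13]. It can stall on curved sets [16], although suitable step sizes restore convergence [19]. A polynomial bound is known for the primal-dual variant [15]. We know of no earlier bound like Theorem 3 for the primal method, even for $s=1$.

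We borrow two ideas. The Bregman distance is the standard Lyapunov function for Hessian flows [1]. Reaching every optimum by a fixed point argument on the parameters of a monotone process goes back to the neutrality theorems for planning procedures [4], [6].

Section 2 treats the flow and Section 3 its discretization. Section 4 gives test problems that show how far the bounds are sharp.

## 2 The dynamics of a vector optimization problem with delayed objectives

Let $\phi$ be a $C^3$ function on $\operatorname{int}B$ that tends to $+\infty$ at the boundary and has a positive definite Hessian $H$. Put

$$\|w\|_x=(w^TH(x)w)^{1/2},\qquad \|g\|_x^*=(g^TH(x)^{-1}g)^{1/2},$$
$$D(y,x)=\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x).$$

We assume that $\phi$ is a *$\nu$-self-concordant barrier*, with $\nu\ge1$. This means that $|\phi'''(x)[w,w,w]|\le2\|w\|_x^3$ and $\|\nabla\phi(x)\|^*_x\le\sqrt\nu$. Its minimizer is called the centre.

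We use the following facts from [17, Chapter 4]. Let $x\in\operatorname{int}B$ and $\delta=\|y-x\|_x$. If $\delta<1$, then $y\in\operatorname{int}B$ and

$$(1-\delta)^2H(x)\preceq H(y)\preceq(1-\delta)^{-2}H(x).\tag{3}$$

Moreover,

$$D(y,x)\ge\delta-\log(1+\delta)\ge(\delta-1)/2,\qquad y\in\operatorname{int}B,\tag{4}$$

$$\nabla\phi(x)^T(y-x)\le\nu,\qquad y\in B.\tag{5}$$

Fix a starting point $x_0\in\operatorname{int}B$ and an accuracy $0<\varepsilon\le1/2$, and set

$$\rho=\max_{y\in B}\nabla\phi(x_0)^T(x_0-y),\qquad L=\log(5/\varepsilon),\qquad R=1+\rho+\nu L.\tag{6}$$

At the centre $\rho=0$. Let $y^*\in B$ and $0<\theta<1$. By (5), the derivative of $u\mapsto\phi(x_0+u(y^*-x_0))$ is at most $\nu/(1-u)$. Hence

$$y=(1-\theta)y^*+\theta x_0\quad\text{satisfies}\quad D(y,x_0)\le\rho+\nu\log(1/\theta).\tag{7}$$

The scaling used in [14] comes from such a barrier.

**Lemma 1.** *Let $B=[0,1]^n$ and $\phi(x)=\sum_j\varphi(x_j)$, where $\varphi(u)=(2u-1)\log\frac u{1-u}$. Then $\phi$ is a $2n$-self-concordant barrier with centre $e/2$, and*

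$$H(x)^{-1}=\operatorname{diag}\bigl(x_j^2(1-x_j)^2\bigr).$$

*If $x_0$ is uniformly distributed and $0<\alpha<1$, then $\rho\le6(n/\alpha)\log(4n/\alpha)$ with probability at least $1-\alpha$.*

*Proof.* Differentiation gives $\varphi''=(u(1-u))^{-2}$ and $|\varphi'''|=2|1-2u|(\varphi'')^{3/2}$. With $w=|2u-1|$, the power series of $\operatorname{artanh}$ gives

$$u(1-u)|\varphi'(u)|=w+(1-w^2)\operatorname{artanh}w\le2w-\tfrac23w^3\le\tfrac43<\sqrt2 .$$

Summing over the coordinates proves the first assertion.

Let $a=\alpha/(4n)$. With probability at least $1-\alpha/2$, all coordinates of $x_0$ lie in $[a,1-a]$. We have $\rho\le\sum_j|\varphi'(x_{0,j})|$ and $\int_a^{1-a}|\varphi'|\le\frac83\log(1/a)$. Markov's inequality gives the second assertion. ∎

For a nonempty set $I$, let $g_I(x)$ be the element of $\operatorname{conv}\{\nabla F_i(x):i\in I\}$ with least norm $\|\cdot\|_x^*$. Define

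$$d_I(x)=-H(x)^{-1}g_I(x),\qquad v_I(x)=\|d_I(x)\|_x .$$

The field $d_I$ is continuous, because the minimal element is unique and the simplex of coefficients is compact. The projection inequality gives

$$\nabla F_i(x)^Td_I(x)\le-v_I(x)^2,\qquad i\in I.\tag{8}$$

Since $B$ contains the unit ball of $\|\cdot\|_x$ about $x$, all the $v_I$ are bounded by a constant $V>0$.

A *schedule* is a vector $\tau\in[0,\infty]^s$ with $\min_i\tau_i=0$. For $0<t\le\infty$ let $I_t=\{i:\tau_i<t\}$. A *trajectory* is a locally absolutely continuous curve in $\operatorname{int}B$, defined for $t\ge0$, such that

$$\frac{dx}{dt}=d_{I_t}(x(t))\ \text{ for almost every } t,\qquad x(0)=x_0.\tag{9}$$

Its *length* on $[0,T]$ is $\int_0^Tv\,dt$, where $v(t)=v_{I_t}(x(t))$. With the barrier of Lemma 1 and $\tau=0$, problem (9) is system (22) of [14].

**Theorem 1.** *Assume (P).*

*(a) Every schedule has a trajectory. Along it, $dF_i/dt\le-v^2$ for almost every $t>\tau_i$.*

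*(b) There is a time $T$, independent of the schedule and of the trajectory, such that $\gamma_{I_t}(x(t))\le\varepsilon$ for $t\ge T$. Every accumulation point $\bar x$ satisfies $\gamma_{I_\infty}(\bar x)=0$ and is weakly Pareto optimal.*

*(c) Under (C) one can take $T=4R/\varepsilon$, and every trajectory has length at most $\sqrt{3RL}$ on $[0,T]$. From the centre this length is $O(\sqrt\nu\log(1/\varepsilon))$.*

*Proof.* (a) Along a solution, $d\phi/dt\le\sqrt\nu\,V$. On bounded time intervals the solution therefore stays in a compact subset of $\operatorname{int}B$. Peano's theorem, applied between consecutive entry times, gives global existence. The inequality is (8).

(b) By (a), and since $I_t$ grows, $\gamma_{I_t}(x(t))$ is nonincreasing. Fix $T>0$, let $y^*$ attain $\Gamma=\gamma_{I_T}(x(T))$, and define $y$ by (7). We have

$$\frac d{dt}D(y,x(t))=-g_{I_t}(x(t))^T(x(t)-y).\tag{10}$$

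By uniform continuity we can choose $\theta$, independently of $y^*$, so that $F(y)\le F(y^*)+\frac\varepsilon2e$. By (P) and compactness there is $\kappa>0$ such that $\nabla F_i(x)^T(x-x')\ge\kappa$ whenever $x,x'\in B$ and $F_i(x)-F_i(x')\ge\varepsilon/2$.

Suppose $\Gamma>\varepsilon$. For $t\le T$ and $i\in I_t$ we have $F_i(x(t))\ge F_i(x(T))\ge F_i(y)+\varepsilon/2$. Then (10) is at most $-\kappa$, so $\kappa T\le\rho+\nu\log(1/\theta)$. Any larger $T$ has the required property. The last assertion follows because $\varepsilon$ is arbitrary.

(c) Take $\theta=\varepsilon/4$, so that $\theta T=R$ and $D(y,x_0)\le R-1$. Put $a(t)=\int_t^Tv^2$. Some objective is present from time zero, so $a(0)\le1$. For $i\in I_t$, convexity and (a) give

$$\nabla F_i(x(t))^T(x(t)-y)\ge F_i(x(t))-F_i(y)\ge a(t)+\Gamma-\theta .$$

Integrating (10), we obtain

$$\int_0^Ta\,dt+T\Gamma\le D(y,x_0)+\theta T\le2R.$$

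Thus $\Gamma\le\varepsilon/2$. Since $a'=-v^2$, the Cauchy–Schwarz inequality yields

$$\Bigl(\int_0^Tv\Bigr)^2\le\int_0^T(a+\theta)\int_0^T\frac{v^2}{a+\theta}\le3R\log\frac{1+\theta}\theta\le3RL.\qquad∎$$

We now ask which points can be reached. Uniqueness for (9) is not assumed, so we argue first with polygons.

Let $h_I:\operatorname{int}B\to(0,\infty)$ be continuous functions, bounded away from zero, with $h_Iv_I\le1/2$. The *Euler polygon* of a schedule starts at $x_0$. From a vertex $x$ reached at time $t$, it moves with constant velocity $d_I(x)$, where $I=\{i:\tau_i\le t\}$. Its next vertex occurs after the time $h_I(x)$, or at the next entry time if that comes first.

**Lemma 2.** *Let $x^m$ be trajectories, or Euler polygons with time steps tending uniformly to zero, whose schedules converge to $\tau$ in $[0,\infty]^s$. Then a subsequence converges, uniformly on bounded intervals, to a trajectory with schedule $\tau$.*

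*Proof.* By (3), a step of local norm $\delta\le1/2$ increases $\phi$ by at most $\sqrt\nu\,\delta+2\delta^2\le(\sqrt\nu+1)\delta$. So on a bounded interval all the curves lie in one compact subset of $\operatorname{int}B$. There the finitely many fields $d_I$ are bounded and uniformly continuous, and the Arzelà–Ascoli theorem applies. At any time other than an entry time of $\tau$, the set of objectives in use equals $I_t$ for large $m$. Dominated convergence gives the integral form of (9). ∎

**Lemma 3.** *Let $z\in\mathbf R^s$ and $T>0$. For any functions $h_I$ as above, there is a schedule $\tau\in[0,T]^s$ whose Euler polygon satisfies*

$$F_i(x(T))-z_i=\max_j\bigl(F_j(x(T))-z_j\bigr)\qquad\text{for all }i\in I_T.\tag{11}$$

*There is also a schedule in $[0,T]^s$ with a trajectory satisfying (11).*

*Proof.* Let $\Phi_I(x,t)$ be the position at time $t$ of the polygon that starts at $x$ and always uses the set $I$. This map is continuous, and $\Phi_I(x,0)=x$.

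On the closed set of schedules with $\tau_1\le\dots\le\tau_s$, the end point $X(\tau)=x(T)$ is obtained by applying $\Phi_{\{1\}},\Phi_{\{1,2\}},\ldots$ for the durations $\tau_2-\tau_1,\ldots,T-\tau_s$. The other orderings are analogous. The formulas agree at ties, since a stage of duration zero does nothing. Hence $X$ is continuous.

For $p$ in the unit simplex $\Sigma\subset\mathbf R^s$, put

$$\tau_i(p)=T\Bigl(1-\frac{p_i}{\max_jp_j}\Bigr),\qquad q(p)=F(X(\tau(p)))-z .$$

By Brouwer's theorem, some $p$ equals the Euclidean projection of $p+q(p)$ on $\Sigma$. Then $q(p)^T(p'-p)\le0$ for all $p'\in\Sigma$. So $q_i(p)$ is maximal whenever $p_i>0$, that is, whenever $\tau_i(p)<T$. This is (11).

For the last assertion, take constant time steps tending to zero and a convergent sequence of the resulting schedules, and apply Lemma 2. A strict inequality $\tau_i<T$ in the limit holds for all late terms, so (11) passes to the limit. ∎

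**Theorem 2.** *Assume (P), let $x_0$ be any interior point, and let $x^*$ be Pareto optimal.*

*(a) Let $T$ be as in Theorem 1. For each $z\in\mathbf R^s$, some schedule in $[0,T]^s$ has a trajectory such that*

$$\max_j\bigl(F_j(x(t))-z_j\bigr)\le\min_{y\in B}\max_j\bigl(F_j(y)-z_j\bigr)+\varepsilon,\qquad t\ge T.\tag{12}$$

*In particular, some trajectory satisfies $F(x(t))\le F(x^*)+\varepsilon e$ for $t\ge T$.*

*(b) If all objectives are strictly convex, some trajectory converges to $x^*$.*

*(c) If $\gamma_I(x^*)>0$ for every nonempty proper subset $I$, some trajectory satisfies $F(x(t))\to F(x^*)$.*

*Proof.* (a) Take the trajectory of Lemma 3. Given $y\in B$, Theorem 1 provides $i\in I_T$ with $F_i(x(T))\le F_i(y)+\varepsilon$. Together with (11), this gives (12) at time $T$. After $T$ no objective increases. For the particular case take $z=F(x^*)$.

For (b) and (c), apply Lemma 3 with $z=F(x^*)$ and $T=m$, obtaining trajectories $x^m$ with schedules $\tau^m$. The maximum in (11) is nonnegative because $x^*$ is Pareto optimal. By monotonicity,

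$$F_i(x^m(t))\ge z_i\qquad\text{for }\tau_i^m<t\le m.$$

Lemma 2 gives a limiting trajectory, with a schedule $\tau$, such that $F_i(x(t))\ge z_i$ for $t>\tau_i$. Any accumulation point $\bar x$ of this trajectory therefore satisfies

$$F_i(\bar x)\ge F_i(x^*)\ \text{ for } i\in I_\infty,\qquad\gamma_{I_\infty}(\bar x)=0.\tag{13}$$

(b) If $\bar x\ne x^*$, their midpoint is strictly better than $\bar x$ in every objective of $I_\infty$. This contradicts (13).

(c) Let $I=\{i\in I_\infty:F_i(\bar x)=F_i(x^*)\}$, and suppose that $I$ omits an index. There is $y\in B$ with $F_i(y)<F_i(x^*)$ for all $i\in I$; if $I$ is empty, any $y$ will do. For small $u>0$, the point $x^*+u(y-x^*)$ is strictly better than $\bar x$ on $I$ by (P), and on $I_\infty\setminus I$ by continuity. This contradicts (13). Hence $F(\bar x)=F(x^*)$. ∎

By compactness and Pareto optimality, the inequality $F(x)\le F(x^*)+\varepsilon e$ forces $F(x)\to F(x^*)$ as $\varepsilon\to0$.

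After its last entry time, the curve in (a) follows the unmodified flow of [14]. The theorem therefore also says where to start that flow. With two objectives, it suffices to start on the descent curves of $F_1$ alone and of $F_2$ alone issued from $x_0$.

For affine objectives the fixed point argument can be avoided. We denote their constant Jacobian by $J$.

**Proposition 1.** *Let the objectives be affine and satisfy (C), and let $T=4R/\varepsilon$.*

*(a) Each schedule has exactly one trajectory.*

*(b) The points $x(T)$ are exactly the minimizers of $D(\cdot,x_0)+\Lambda^TF$ with $\Lambda\ge0$ and $e^T\Lambda=T$. A schedule leading to such a point is obtained by one backward integration.*

*(c) If $s=2$, bisection on the delay finds a schedule satisfying (12), with $2\varepsilon$ in place of $\varepsilon$, from $O(\sqrt{RL})$ trajectories. Hence $O(\sqrt{RL}/\varepsilon)$ trajectories give points that dominate the whole front up to $3\varepsilon$.*

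*Proof.* (a) Fix $I$. Let $g,d,H$ and $g',d',H'$ refer to nearby points $x$ and $x'$, and let $\delta=\|x'-x\|_x$. The vectors $g$ and $g'$ lie in the same polytope, so (8) gives $(g-g')^T(d-d')\ge0$. Equivalently,

$$(d-d')^TH'(d-d')\le(d-d')^T(H'-H)d.$$

By (3),

$$\|d-d'\|_x\le(2+O(\delta))\,\delta\,v_I(x).\tag{14}$$

Thus the fields are locally Lipschitz.

(b) The minimizers are characterized by $\nabla\phi(x)-\nabla\phi(x_0)=-J^T\Lambda$. Integrating $\frac d{dt}\nabla\phi(x)=-g_{I_t}$ shows that $x(T)$ has this form.

Conversely, start from such a pair $(x,\Lambda)$ at time $T$, and set $\tau_i=T$ if $\Lambda_i=0$. Integrate backwards the equations $\dot x=d_I(x)$ and $\dot\Lambda=\lambda$. Here $I$ is the support of $\Lambda$, and $\lambda$ is a measurable choice of convex coefficients of $g_I(x)$. When $\Lambda_i$ reaches zero, call that time $\tau_i$ and remove $i$ from $I$. The characterization is preserved, and $e^T\Lambda(t)=t$. At time zero we therefore have $\Lambda=0$ and $x=x_0$.

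(c) For $|\sigma|\le T$ use the schedule $(\max(-\sigma,0),\max(\sigma,0))$. Let $q(\sigma)$ be the value of $(F_1-z_1)-(F_2-z_2)$ at $x(T)$. If $q(T)\ge0$ or $q(-T)\le0$, the corresponding schedule satisfies (11). Otherwise $q$ changes sign. By the proof of Theorem 2(a), it then suffices to find $\sigma$ with $|q(\sigma)|\le\varepsilon$.

Since $F_i$ has range at most one and $B$ contains the local unit balls, $\|\nabla F_i\|_x^*\le1/2$. Changing the entry time by a small $\alpha$ therefore separates the two trajectories by a vector $w$ with $\|w\|_x\le(1+o(1))|\alpha|$. Afterwards, (14) and (3) give

$$\frac d{dt}\|w\|_x\le(3+o(1))\,v\,\|w\|_x .$$

By Theorem 1(c), $q$ has Lipschitz constant at most $\exp(3\sqrt{3RL})$. So $O(\sqrt{RL}+\log(T/\varepsilon))=O(\sqrt{RL})$ bisections suffice.

Finally, use $z=(\zeta,0)$, with $\zeta$ on an $\varepsilon$-grid of $[-1,1]$. If $|F_1(x^*)-F_2(x^*)-\zeta|\le\varepsilon$, the resulting point satisfies $F(x(T))\le F(x^*)+3\varepsilon e$. ∎

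## 3 A computational method with polynomially many steps

Assume (C). Let $\beta\ge0$ be such that, for all $i$, $x\in\operatorname{int}B$ and $\|w\|_x<1$,

$$F_i(x+w)\le F_i(x)+\nabla F_i(x)^Tw+\tfrac\beta2\|w\|_x^2.\tag{15}$$

For affine objectives $\beta=0$. In the setting of Lemma 1, any Euclidean Lipschitz constant of the gradients will do. Set

$$T=\frac{4R}\varepsilon,\qquad r=\frac1{32\sqrt{RL}}.\tag{16}$$

The method is as follows, with the convention $1/0=\infty$.

**Step 1.** Choose a schedule $\tau\in[0,T]^s$. Set $x^0=x_0$, $t_0=0$ and $k=0$.

**Step 2.** If $t_k=T$, stop. Otherwise let $I=\{i:\tau_i\le t_k\}$ and compute $d_I(x^k)$.

**Step 3.** Let $t^+$ be the first entry time after $t_k$, or $T$ if there is none. Set

$$h_k=\min\Bigl\{\frac r{v_I(x^k)},\ \frac1\beta,\ t^+-t_k\Bigr\},\qquad x^{k+1}=x^k+h_kd_I(x^k),\qquad t_{k+1}=t_k+h_k .$$

**Step 4.** Increase $k$ by one and return to Step 2.

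We call this Algorithm E. Each step solves one convex quadratic program on a simplex, and we count steps in exact arithmetic. The method never corrects its discretization errors, so we must control how they accumulate.

**Lemma 4.** *Let $x,y\in\operatorname{int}B$ and $x^+=x-hH(x)^{-1}g$, with $\delta=\|x^+-x\|_x\le1/2$. Then*

$$1+D(y,x^+)\le(1+4\delta^2)\bigl(1+D(y,x)\bigr)-h\,g^T(x-y).\tag{17}$$

*Proof.* Write $\nabla\phi(x^+)-\nabla\phi(x)=-hg+\xi$. Integrating (3) along the segment shows that both $\|\xi\|_x^*$ and $D(x,x^+)+D(x^+,x)$ are at most $\delta^2/(1-\delta)\le2\delta^2$. By the definition of $D$,

$$D(y,x^+)-D(y,x)=D(x,x^+)-h\,g^T(x-y)+\xi^T(x-y).$$

By (4), $\|y-x\|_x\le2D(y,x)+1$. Substitution gives (17). ∎

**Lemma 5.** *Consider $K\ge1$ steps $x^{k+1}=x^k-h_kH(x^k)^{-1}g^k$ from $x^0=x_0$, with $h_k>0$, $t_K=\sum_{k<K}h_k\le T$ and $r_k=\|x^{k+1}-x^k\|_{x^k}\le r$. Suppose that for nonempty sets $I^0\subseteq\dots\subseteq I^{K-1}$ we have*

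$$F_i(x^{k+1})\le F_i(x^k)-\frac{r_k^2}{2h_k},\qquad i\in I^k,\tag{18}$$

$$(g^k)^T(x^k-y)\ge\min_{i\in I^k}\bigl(F_i(x^{k+1})-F_i(y)\bigr)+\frac{r_k^2}{2h_k},\qquad y\in B.\tag{19}$$

*Then $\sum_{k<K}r_k\le4\sqrt{RL}$ and $t_K\,\gamma_{I^{K-1}}(x^K)\le4R$.*

*Proof.* We use induction on $K$. The length bound for the first $K-1$ steps, which is trivial for $K=1$, gives

$$\sum_{k<K}r_k^2\le4r\sqrt{RL}+r^2\le\tfrac18+\tfrac1{1024}<\tfrac16 .$$

So the products $P_k=\prod_{j<k}(1+4r_j^2)$ lie in $[1,2]$ for $k\le K$.

Let $y^*$ attain $\Gamma=\gamma_{I^{K-1}}(x^K)$, and define $y$ by (7) with $\theta=\varepsilon/4$. Put

$$E_k=1+D(y,x^k),\qquad a_k=\sum_{j=k}^{K-1}\frac{r_j^2}{2h_j}.$$

Then $E_0\le R$, and $a_0\le1$ by (18). Conditions (18) and (19) give $(g^k)^T(x^k-y)\ge a_k+\Gamma-\theta$. By Lemma 4,

$$E_{k+1}\le(1+4r_k^2)E_k+\theta h_k-h_k(a_k+\Gamma).$$

Dividing by $P_{k+1}$ and summing, we obtain

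$$\sum_{k<K}h_ka_k+t_K\Gamma\le2(E_0+\theta t_K)\le4R.$$

This proves the second assertion. Since $r_k^2=2h_k(a_k-a_{k+1})$, the Cauchy–Schwarz inequality gives

$$\Bigl(\sum_{k<K}r_k\Bigr)^2\le2\sum_{k<K}h_k(a_k+\theta)\sum_{k<K}\frac{a_k-a_{k+1}}{a_k+\theta}\le10R\log\frac{1+\theta}\theta\le10RL .$$

This closes the induction. ∎

**Theorem 3.** *Assume (C) and (15), and let $m\le s$ be the number of distinct entry times.*

*(a) The iterates of Algorithm E lie in $\operatorname{int}B$, and no objective increases after its entry.*

*(b) The algorithm stops at a point $x$ with $\gamma(x)\le\varepsilon$ after at most*

$$128\,RL+\frac{4\beta R}\varepsilon+m$$

*steps. For affine objectives and $x_0$ at the centre, this is $O(\nu\log^2(1/\varepsilon))+m$.*

*(c) For every Pareto optimal $x^*$ there is a schedule whose output satisfies $F(x)\le F(x^*)+\varepsilon e$.*

*Proof.* Every step has local norm at most $r<1$, so the iterates are interior. Condition (18) follows from (8), (15) and $\beta h_k\le1$. This proves (a).

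Convexity gives $g_I(x^k)^T(x^k-y)\ge\min_{i\in I}(F_i(x^k)-F_i(y))$, so (18) implies (19). Lemma 5 therefore applies to every initial part of the run. At most $4\sqrt{RL}/r=128RL$ steps have $r_k=r$. At most $\beta T$ steps have $h_k=1/\beta$, and at most $m$ end at $t^+$. At termination, $\gamma(x)\le\gamma_{I_T}(x)\le4R/T=\varepsilon$. This proves (b).

The run is the Euler polygon with $h_I=\min\{r/v_I,1/\beta,T\}$, stopped at time $T$. Lemma 3 with $z=F(x^*)$, together with $\gamma_{I_T}(x)\le\varepsilon$, gives (c) as in Theorem 2(a). ∎

Without delays $m=1$, so the bound does not depend on $s$. For affine objectives on the cube, Lemma 1 shows that a uniformly random start needs $O(n\log(n/\varepsilon)\log(1/\varepsilon))$ steps with any fixed probability below one.

We add two variants without delays. The first removes the term in $\beta$, at the price of a harder local problem. The second attains the usual iteration bound of path following methods while keeping every objective monotone.

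**Proposition 2.** *Assume (C).*

*(a) Let $x^{k+1}=x^k+w$, where $w$ minimizes*

$$\max_i\bigl(F_i(x^k+w)-F_i(x^k)\bigr)+\frac{\|w\|_{x^k}^2}{2(T-t_k)}\quad\text{subject to}\quad\tfrac12\|w\|^2_{x^k}\le\tfrac12r^2 .$$

*With $\mu\ge0$ a multiplier of the constraint, set $1/h_k=\mu+1/(T-t_k)$ and $t_{k+1}=t_k+h_k$. Then $t_k=T$ and $\gamma(x^k)\le\varepsilon$ for some $k\le128RL+1$. Condition (15) is not needed.*

*(b) Let the objectives be affine, let $x^0$ be the centre and let $\Lambda^0=0$. Put $\eta=1/(8\sqrt\nu)$ and $t_k=\frac12(1+\eta)^{k-1}$ for $k\ge1$. Let $\Lambda^{k+1}$ minimize $\|\nabla\phi(x^k)+J^T\Lambda\|^*_{x^k}$ subject to $\Lambda\ge\Lambda^k$ and $e^T\Lambda\ge t_{k+1}$, and set*

$$x^{k+1}=x^k-H(x^k)^{-1}\bigl(\nabla\phi(x^k)+J^T\Lambda^{k+1}\bigr).$$

*Then no objective ever increases, and $\gamma(x^k)\le\varepsilon$ after $O(\sqrt\nu\log(\nu/\varepsilon))$ steps.*

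*Proof.* (a) The optimality conditions give $H(x^k)w=-h_kg^k$, where $g^k=\sum_i\lambda_i\nabla F_i(x^{k+1})$ and $\lambda\in\Sigma$ is supported on the indices attaining the maximum. By convexity,

$$\max_i\bigl(F_i(x^{k+1})-F_i(x^k)\bigr)\le(g^k)^Tw=-r_k^2/h_k,$$
$$(g^k)^T(x^k-y)\ge\lambda^T\bigl(F(x^{k+1})-F(y)\bigr)+r_k^2/h_k.$$

So Lemma 5 applies. A step with $\mu=0$ reaches $T$, and every other step has $r_k=r$.

(b) We use two standard facts [17, Chapter 4]. If $\|\nabla\phi(x)+c\|_x^*\le1/4$, one Newton step for $\phi(x)+c^Tx$ makes this quantity at most $1/9$. If it is at most $1/9$, then $c^T(x-y)\le2\nu$ for all $y\in B$.

The minimum defining $\Lambda^{k+1}$ is attained, since it is a distance to a polyhedron. We claim that it is at most $1/4$. For $k=0$ this follows from $\|\nabla F_i\|^*_x\le1/2$. For $k\ge1$, by induction, the feasible choice $(1+\eta)\Lambda^k$ gives at most $(1+\eta)/9+\eta\sqrt\nu\le1/4$. The two facts now give $\gamma(x^k)\le2\nu/t_k$.

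Increasing any component of $\Lambda^{k+1}$ preserves feasibility. Its optimality therefore implies $\nabla F_i^T(x^{k+1}-x^k)\le0$ for every $i$. ∎

## 4 Test problems

The following problems can be analysed exactly. In Tests 2–4 there is one objective, which may be repeated to obtain any $s$.

**Test 1)** On the cube let $F_1(x)=\frac1n\sum_jx_j$ and $F_2=1-F_1$. Every point is Pareto optimal, so the flow without delays does not move. By Hoeffding's inequality, a uniformly random start has $F_1\le1/4$ with probability at most $\exp(-n/8)$. Exponentially many such starts are thus needed to see this quarter of the front. With delays, the trajectories from the centre cover the whole front, its two ends being obtained as limits with one infinite entry time.

**Test 2)** On the cube let $F(x)=\frac1n\sum_jx_j$. In the coordinates $\log\frac{x_j}{1-x_j}$, the metric of Lemma 1 is Euclidean and the centre is the origin. If $F(x)\le\varepsilon\le1/4$, at least $n/2$ coordinates of $x$ are at most $2\varepsilon$. Every curve from the centre to such a point has length at least

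$$\sqrt{n/2}\,\log\Bigl(\frac1{2\varepsilon}-1\Bigr).$$

So Theorem 1(c) is sharp up to a constant factor as $\varepsilon\to0$.

**Test 3)** For $\nu\ge2$ let

$$B=\{x\in\mathbf R^2:x_1^2\le x_2\le1\},\qquad\phi=-\log q-(\nu-1)\log(1-x_2),$$

where $q=x_2-x_1^2$, and let $F=(1-x_1)/2$. This is a $\nu$-self-concordant barrier with centre $(0,1/\nu)$. With $b=(\nu-1)/(1-x_2)^2$,

$$\|w\|_x^2=\frac{(w_2-2x_1w_1)^2}{q^2}+\frac{2w_1^2}q+bw_2^2 .\tag{20}$$

An Euler step $w$ of any positive size has $w_1>0$, and the second component of $H(x)w$ vanishes. Hence $w_2=2x_1w_1/(1+bq^2)$. For $x_1\ge0$ it follows that

$$q(x+w)\le q(x)-w_1^2.\tag{21}$$

Starting at the centre, feasibility forces $\sum w_1^2\le1/\nu$. After $K$ steps we therefore have $x_1\le\sqrt{K/\nu}$. Thus *every* step size rule needs at least $\nu/4$ steps to reach the gap $1/4$, and the bound of Theorem 3(b) for affine objectives is optimal up to $O(L^2)$.

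The steps must also be short. Let $\nu>100$, and suppose that every step has local norm at least $r_0=10/\sqrt\nu$. While $x_1\le1/2$ we have $x_2\le1/2$, so $b\le4\nu\le4/q$. The component $w_2$ minimizes (20) for given $w_1$. Comparison with the choice $2x_1w_1$ gives $r_0^2\le6w_1^2/q$. By (21),

$$\sqrt{q(x)}-\sqrt{q(x+w)}\ge\frac{w_1^2}{2\sqrt{q(x)}}\ge\frac{r_0w_1}{2\sqrt6}.$$

The total advance of $x_1$ is therefore at most $2\sqrt6/(r_0\sqrt\nu)<1/2$. The method never reaches the gap $1/4$. This is the stalling phenomenon of [16], here occurring from the centre.

**Test 4)** In Test 3 take $\nu=2$ and $x_0=(0,q_0)$ with $0<q_0\le1/2$, so that $\rho\le1/q_0$. By (21), the gap $1/4$ requires at least $1/(4q_0)\ge\rho/4$ Euler steps. Along the flow $q$ is nonincreasing, so by (20) the length needed is at least $\sqrt{\rho/2}$. The dependence on the starting point in Theorems 1 and 3 is thus also sharp.

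We close with the limits of these results. They do not cover objectives with dominated local fronts, such as the first two tests of [14]. They use the exact minimal combination of the gradients, whereas Algorithm A of [14] updates its coefficients by one step at a time. For nonlinear objectives we prove that suitable entry times exist, but give no bound on the cost of finding them. Finally, Tests 3 and 4 use a curved set. Whether the Euler scheme needs about $n$ steps on the cube, under the best step size rule, is left open.
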